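# The Price of Pulling in Lockstep for Multi Agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the analysis of adaptive sample sharing by Cherkaoui, Barlier and Colin, collaborating agents pull the same arm until they separate, and separation is final. This paper asks what that lockstep structure costs. We consider policies that keep the single agent regret rate on every population, and determine their best speed-up when $N$ agents happen to have a common best arm. On every fixed finite arm set of rank at least two, the optimal lockstep speed-up is $\Theta((\log N)^{3/2})$. If the agents also form $M\ge2$ clusters, it is $N^{1/(4M-4)}$ up to logarithmic factors. In contrast, letting randomly chosen agents explore alone and report back gives the full speed-up $\Theta(\sqrt N)$, with no knowledge of the heterogeneity.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects a vector and observes a noisy linear reward (Abbasi-Yadkori et al., 2011). Over $T$ rounds, its worst-case regret has order $\sqrt T$.

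Suppose that $N$ agents have a common best arm. They can all pull the same arm at each round and average their rewards, which reduces the regret per agent to order $\sqrt{T/N}$. Their parameters need not be close for this to work. If they disagree about the best arm, however, the same strategy has linear regret.

Cherkaoui et al. (2025) address this tension by sharing samples until a test separates the agents. Their analysis has two structural features: collaborating agents pull identical arms, and separated agents never exchange data again. We call this *lockstep* sharing. Their conclusion suggests choosing arms so as to learn similarities faster, which raises a question about the whole design:

> With the best possible test and the best possible pulling rule, how much of the $\sqrt N$ speed-up can lockstep sharing deliver without losing the single agent guarantee?

Without structure on the parameters, the answer is a factor $(\log N)^{3/2}$. Without the lockstep restriction, it is the whole factor $\sqrt N$.

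Section 2 reviews earlier work, and Section 3 gives the intuition. Section 4 recalls the single agent guarantee. Section 5 defines lockstep policies and states the lower bounds. Section 6 gives matching algorithms. All proofs are in the appendices.

## 2 Related Work

**Sharing until separation.** Gentile et al. (2014) permanently delete edges from a similarity graph. Ghosh et al. (2021) and Li et al. (2025) adapt to unknown cluster gaps using random or smoothed contexts. The BASS algorithm of Cherkaoui et al. (2025) works with fixed arms and arbitrary parameters. To our knowledge, no earlier work quantifies the cost of lockstep sharing.

**Heterogeneity known in advance.** Do et al. (2023) and Huang et al. (2025) switch from joint to individual learning at a time computed from a known heterogeneity level. Wang et al. (2021) show that an unknown level essentially prevents improvements of gap-dependent regret. We study gap-free regret, for which adaptation is possible.

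**Regret trade-offs.** Lattimore (2015) and Cutkosky et al. (2022) show that favoring one arm raises a single agent's worst-case regret. Our lower bound uses the same dichotomy between exploring too much and missing a better arm. It must also account for the data of $N-1$ other agents.

**Moment methods.** Moment-matching priors and unbiased Hermite estimators are established tools for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Juditsky and Nemirovski (2002) showed that testing positivity can be nearly as hard as estimation. Exponents that deteriorate with the number of components are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). We borrow these tools, along with arm elimination (Even-Dar et al., 2006) and the idea of checking many samples coarsely and a few precisely (Levin, 1987).

### 2.1 Our contributions

1. *No parameter structure.* We identify the optimal lockstep speed-up, $(\log N)^{3/2}$, up to constants.
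2. *Clustered parameters.* We identify the optimal exponent for every fixed number of clusters. It is $1/2,\ 1/4,\ 1/8,\ 1/12,\dots$ for $M=1,2,3,4,\dots$
3. *Leaving lockstep.* We give a black-box policy that adapts optimally to unknown heterogeneity, with no logarithmic loss in the leading terms.

## 3 Preliminaries

### 3.1 Notation

We write $t_+=\max(t,0)$ and use natural logarithms. The symbol $\operatorname{avg}$ denotes an average over the group of agents under discussion. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the arm set and on $M$ when it is finite.

The probabilists' Hermite polynomials are $H_k$. For $\xi\sim\mathcal N(0,1)$,
$$
\mathbb E[H_k(\xi)H_l(\xi)]=k!\,\mathbf 1_{k=l},\qquad 
H_k(\vartheta+\xi)=\sum_{l=0}^k\binom kl\vartheta^{k-l}H_l(\xi). \tag{1}
$$
In particular, $H_k(\vartheta+\xi)$ is an unbiased estimator of $\vartheta^k$.

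### 3.2 A simple two arm problem

This subsection is only for intuition. Let the first arm have mean zero for everyone, and suppose that all agents have pulled the second arm $n$ times.

In one population, the second arm has mean $-1/\sqrt n$ for half of the agents and $0$ for the rest. The first arm is best for everyone, and exploration has cost about $\sqrt n$ per agent.

In another population, the zeros are replaced by $\pm\varepsilon/\sqrt n$. This changes the variance of the standardized sample means by about $\varepsilon^2$, which is invisible when $\varepsilon\ll N^{-1/4}$. Abandoning the second arm now costs about $T\varepsilon/\sqrt n$.

The product of the two costs is about $TN^{-1/4}$, whatever the value of $n$. More clusters can conceal the disagreement in higher moments. A few agents pulling the second arm much more often would detect it, but in lockstep they must separate to do so, and then they cannot report.

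## 4 Single agent regret minimization

**Assumption 4.1 (Model).** The arm set $\mathcal X$ consists of $K$ distinct vectors spanning $\mathbb R^d$, with $d\ge2$. Mean rewards $x^\top\theta$ lie in $[-1,1]$. Noises are independent standard Gaussians.

We use a single agent algorithm, called SOLO, whose expected regret at any horizon $n$ and noise standard deviation $\sigma\le1$ is at most
$$
\beta\sigma\sqrt n+\beta^2,\qquad \beta\ge1. \tag{2}
$$
For example, MOSS has regret at most $39\sqrt{Kn}$ plus the sum of the gaps under 1-sub-Gaussian noise (Lattimore and Szepesvári, 2020, Theorem 9.1). After rescaling, it satisfies (2) with $\beta=39\sqrt K$. This is our default choice.

Regret is also at most $2n$. Hence SOLO has regret at most $2\beta\sqrt n$ when $\sigma=1$.

## 5 Sample sharing in lockstep

### 5.1 Collaborative setting

Each of $N$ agents pulls one arm per round. Agent $i$ has an arbitrary parameter $\theta_i$, means $\mu_i(x)=x^\top\theta_i$, and gaps $\Delta_i(x)=\max_y\mu_i(y)-\mu_i(x)$. Define
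$$
\bar R=\frac1N\sum_{i=1}^N\sum_{t=1}^T\mathbb E\,\Delta_i(x_{i,t}),
\qquad
\nu=\min_{x\in\mathcal X}\frac1N\sum_{i=1}^N\Delta_i(x).
$$
Thus $\bar R$ is the network regret, and $\nu$ is the cost per round of using the best common arm. A population is *unanimous* if $\nu=0$, that is, if some arm is optimal for every agent.

For a given policy, we consider three suprema of $\bar R$:

- $W$, over all populations;
- $U_M$, over unanimous populations with at most $M$ distinct parameters;
- $U_\infty$, over all unanimous populations.

The policy is *$\Gamma$-safe* if $W\le\Gamma\sqrt T$. Its *speed-up* is $\sqrt T/U_M$.

**Definition 5.1 (Lockstep policy).** The agents are partitioned into blocks, starting from a single block. Before each round, any block may split. Blocks never merge, and all members of a block pull the same arm. A block's arm and its splits may depend arbitrarily on a common random seed and on all observations made by that block and its ancestors.

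Independent play and full pooling are lockstep policies. So is BASS whenever its collaborating agents have identical histories, as its analysis assumes.

### 5.2 Lower bounds

Set
$$
s_1(N)=\sqrt N,\qquad s_M(N)=N^{1/(4M-4)}\quad(2\le M<\infty),\qquad s_\infty(N)=(\log N)^{3/2}.
$$

**Theorem 5.2 (Lower bound for lockstep policies).** Let $2\le M\le\infty$, $N\ge3$, $\Gamma\ge1$ and $T\ge C\Gamma^2s_M(N)^2\log N$. Every $\Gamma$-safe lockstep policy satisfies
$$
U_M\ \ge\ \frac{c\sqrt T}{\Gamma\,s_M(N)}.
$$

The constants do not depend on $\Gamma$. So for large $N$ and $T\ge CN\log N$, a lockstep policy with $U_\infty=O(\sqrt{T/N})$ has $W=\Omega(\sqrt{NT}/\log^{3/2}N)$. Its worst-case regret per agent grows with the size of the network.

For comparison, a standard two-point argument gives the following bound for unrestricted policies.

**Lemma 5.3 (Lower bound for all policies).** For every policy and every $v\in[0,1]$, some population with $\nu\le v$ has
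$$
\bar R\ge c\big(\sqrt{T/N}+\min\{vT,\sqrt T\}\big).
$$
Moreover, $U_1\ge c\sqrt{T/N}$.

### 5.3 Unanimity test

To attain the bound of Theorem 5.2, a block must test whether its members agree on the *sign* of a reward difference. Let $L=\log N$, and put
$$
\lambda=\frac{L^{3/2}}{729},\qquad h(z)=\sum_{k\ge0}\frac{\lambda^kH_k(z)}{(2k)!}.
$$
The mean of $h(\vartheta+\xi)$ is $\cos\sqrt{\lambda|\vartheta|}$ for $\vartheta\le0$ and $\cosh\sqrt{\lambda\vartheta}$ for $\vartheta>0$. It is bounded on one side of zero and grows on the other.

**Definition 5.4 (Unanimity test).** The test accepts $(Z_i)_{i\in G}$ if $\max_iZ_i\le2\sqrt L$ and $\operatorname{avg}h(Z_i)\le2$.

**Lemma 5.5 (Guarantees of the test).** Let $N\ge3$ and $\sqrt N\le|G|\le N$. Let the $Z_i\sim\mathcal N(\vartheta_i,1)$ be independent, and put $\omega=\operatorname{avg}(\vartheta_i)_+$.

1. If $\omega=0$, the test rejects with probability at most $2N^{-1/4}$.
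2. In all cases, $\omega^2\,\mathbb P(\text{accept})\le C/\lambda^2$ for a universal $C$.

## 6 The sample sharing algorithms

### 6.1 Description of the algorithms

All schedules stop at round $T$. In the first two algorithms, each block $G$ has an active set $\mathcal A$, initially $\mathcal X$. After a fresh batch of $n$ pulls of each active arm, define for $x\ne y$
$$
Z_i(x,y)=\sqrt{n/2}\,\big(\hat\mu_i(x)-\hat\mu_i(y)\big),\qquad \bar Z(x,y)=\operatorname{avg}Z_i(x,y),
$$
where $\hat\mu_i$ is the batch average. Then $Z_i(x,y)\sim\mathcal N(\vartheta_i(x,y),1)$ with $\vartheta_i(x,y)=\sqrt{n/2}\,(\mu_i(x)-\mu_i(y))$.

A block *dissolves* by splitting into single agents, each of which restarts SOLO on $\mathcal X$.

**Algorithm 1 (Lockstep, no structure).** Let $4^J$ be the largest power of four not exceeding $T/L^3$, and let $n_j=4^{J-j}$. At levels $j=J,J-1,\dots,0$, each block does the following.

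1. If $|G|<\sqrt N$, dissolve. Otherwise collect a batch of size $n_j$.
2. Call $a\in\mathcal A$ *cleared* if the test accepts $(Z_i(x,a))_{i\in G}$ for every $x\in\mathcal A\setminus\{a\}$. If no arm is cleared, dissolve.
3. Let the *leader* $a$ be the cleared arm with the highest average batch reward. If $j=0$, drop all other arms and play $a$ until the end.
4. If $j\ge1$, *mark* each $x$ with $\bar Z(a,x)>1$. Collect a second batch of size $n_j$, with statistics $Z_i'$. Agent $i$ drops a marked arm $x$ if $Z_i'(a,x)>2\sqrt j$. Split the block according to the remaining active sets.

**Algorithm 2 (Lockstep, clusters).** The input is an integer $M$. Let $\Lambda=\log(KT)$ and $z=4\sqrt\Lambda$. For a block $G$, let $\eta=C_M\Lambda^{2M}/\sqrt{|G|}$, with $C_M$ sufficiently large. At levels $n=1,4,16,\dots$, each block does the following.

1. Collect a batch of size $n$. Dissolve if $\operatorname{avg}|Z_i(x,y)|>2+\sqrt{T/n}/\Lambda$ for some active pair.
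2. For each active pair, let $\hat\omega(x,a)$ be the supremum of $\int t_+\,d\pi$ over probability measures satisfying
$$
\Big|\int t^k\,d\pi-\operatorname{avg}H_k(Z_i(x,a))\Big|\le\eta,\qquad 1\le k\le2M. \tag{3}
$$
Set $\hat\omega=\infty$ if there is no such measure.
3. While some active pair has $\bar Z(a,x)>\eta$ and $\hat\omega(x,a)\le\sqrt{n/T}$, drop $x$ for the whole block.
4. Agent $i$ also drops $x$ if $Z_i(y,x)>z$ for some $y$ surviving step 3. Split the block according to the remaining active sets.

**Algorithm 3 (Pooling with scouts).** Let $E=\lceil\log_2T\rceil$. For epochs $e=E,E-1,\dots,0$, set
$$
n_e=2^{E-e},\qquad \tau_e=\frac{\beta\sqrt T}{n_e(e+1)^2}.
$$

1. For $n_e$ rounds, all agents follow one fresh copy of SOLO, fed with their average reward. Let $q$ be the empirical distribution of the arms played.
2. For each integer $k\ge0$ with $\epsilon_k:=2^k\tau_e\le2$, do the following.
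   - Each agent independently becomes a *scout* with probability $p_k=\min\{1,\sqrt{2^k/N}\}$. The others draw their arms from $q$.
   - A scout makes $17(k+e+1)$ independent trials. A trial runs SOLO for $\ell_k=\lceil(40\beta/\epsilon_k)^2\rceil$ rounds, then plays $\ell_k$ draws from $q$.
   - A trial is positive if its first average reward exceeds its second by more than $3\epsilon_k/2$. The scout raises a flag if more than half of its trials are positive.
3. Let $F_k$ be the number of flags at scale $k$. If $\hat D:=\sum_k\epsilon_kF_k/(Np_k)>2\tau_e$, raise the *alarm*: every agent runs SOLO independently from then on.

### 6.2 Theoretical analysis

**Lockstep without structure.** The lower bound is attained up to constants.

**Theorem 6.1.** Let $T\ge100$ and $(\log T)^{4K+4}\le N\le T$. Algorithm 1 is a lockstep policy with
$$
W\le C\sqrt T,\qquad U_\infty\le\frac{C\sqrt T}{(\log N)^{3/2}}.
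$$

**Lockstep with clustered parameters.** One policy attains all the exponents up to a given number of clusters.

**Theorem 6.2.** Let $2\le N\le T$. Algorithm 2 is a lockstep policy with $W\le C\sqrt T$. Simultaneously for all $1\le M'\le M$,
$$
U_{M'}\le C\Lambda^{C}\,\frac{\sqrt T}{s_{M'}(N)}.
$$

**Regret with scouts.** The next bound holds for any choice of SOLO satisfying (2).

**Theorem 6.3.** For all $N,T\ge2$ and every population, Algorithm 3 satisfies, with a universal $C$,
$$
\bar R\le C\Big(\beta\sqrt{T/N}+\min\{\nu T,\ \beta\sqrt T\}+\beta^2\log^3T\Big).
$$

**Discussion.** Fix the arm set and a sufficiently large $\Gamma$. For large $T$ and $(\log T)^{4K+4}\le N\le T/\log^6T$, the optimal speed-ups of $\Gamma$-safe policies are as follows. Here $\tilde\Theta$ hides powers of $\log T$.

| Unanimous population | Lockstep policies | All policies |
|---|---|---|
| Identical agents | $\tilde\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |
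| Two clusters | $\tilde\Theta(N^{1/4})$ | $\Theta(N^{1/2})$ |
| $M\ge2$ clusters | $\tilde\Theta(N^{1/(4M-4)})$ | $\Theta(N^{1/2})$ |
| No further structure | $\Theta((\log N)^{3/2})$ | $\Theta(N^{1/2})$ |

The first row shows that an analysis restricted to identical agents would not reveal the polynomial cost.

By Lemma 5.3, Algorithm 3 has optimal order in this range even among policies that are given an upper bound on $\nu$. If all agents' means differ by at most $\varepsilon$, then $\nu\le2\varepsilon$. On fixed arm sets, Theorem 6.3 therefore removes the need to know the heterogeneity level. It also covers populations whose parameters are far apart but whose best arms nearly agree.

## 7 Conclusion

Lockstep sharing limits the safe speed-up to $(\log N)^{3/2}$, whatever separation test is used. Allowing some agents to explore more and report their findings restores $\sqrt N$.

Our lockstep results fix the arm set and do not optimize the dependence on $K$. The Hermite statistics use the known Gaussian noise law, and the constants are not tuned for practice. Policies with overlapping neighborhoods, including some runs of BASS, can fall outside Definition 5.1 and are not covered by Theorem 5.2.

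## A Appendix: Technical lemmas

**Lemma A.1 (A line of parameters).** There are an arm $x_1$, vectors $\theta_0$ and $w\ne0$ with $x_1^\top w=0$, and constants $u_0,c_0>0$ with the following properties. For $|u|\le u_0$, the parameter $\theta(u)=\theta_0+uw$ has means in $[-1,1]$. If $u\le0$, then $x_1$ is optimal and every other arm has gap at least $c_0|u|$. If $u>0$, then $x_1$ has gap at least $c_0u$.

*Proof.* Let $x_1$ be a vertex of $\operatorname{conv}\mathcal X$. The polytope lies in the cone with apex $x_1$ generated by its edges at $x_1$. Since $d\ge2$, some edge $[x_1,x_2]$ has $x_2\notin\operatorname{span}(x_1)$. Let $w$ be the component of $x_2$ orthogonal to $x_1$.

Choose $\theta_0$, with means in $[-1/2,1/2]$, whose optimal arms are exactly those on this edge. Under $\theta(u)$, the mean of $x_1+t(x_2-x_1)$ exceeds that of $x_1$ by $tu\|w\|^2$. For small $|u|$, arms off the edge keep gaps bounded away from zero. Since $\mathcal X$ is finite, the claims follow. ∎

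**Lemma A.2 (Matching moments).** For $m\ge1$ and $\epsilon=1/(4m^2)$, there are probability measures $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,\epsilon]$ with the same first $m$ moments. The measure $\pi_0$ has $\lfloor m/2\rfloor+1$ atoms, and $\pi_1(\{\epsilon\})\ge2/3$.

*Proof.* Take the nodes $t_j=(\cos(j\pi/m)-1)/2$ for $0\le j\le m$. Lagrange interpolation gives $p(\epsilon)=\sum_j\gamma_jp(t_j)$ for all polynomials of degree at most $m$, where $\gamma_j$ has sign $(-1)^j$.

Apply this to $p(t)=\mathsf T_m(1+2t)$, where $\mathsf T_m$ is the Chebyshev polynomial. Since $p(t_j)=(-1)^j$ and $1+2\epsilon\le\cosh(1/m)$,
$$
\sum_j|\gamma_j|=\mathsf T_m(1+2\epsilon)\le\cosh1<2.
$$
The signed measure $\delta_\epsilon-\sum_j\gamma_j\delta_{t_j}$ annihilates polynomials of degree at most $m$. Its positive and negative parts thus have equal mass, at most $3/2$. Normalize them to get $\pi_1$ and $\pi_0$. The latter is supported on the nodes with even index. ∎

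The next estimate is standard; see Wu and Yang (2020).

**Lemma A.3 (Gaussian mixtures).** If two probability measures on an interval of length $\alpha$ have the same first $m$ moments, their convolutions with $\mathcal N(0,1)$ satisfy
$$
\chi^2\le4e^{3\alpha^2/2}\,\frac{\alpha^{2m+2}}{(m+1)!}.
$$

*Proof.* Translate so that the reference measure $\pi_0$ is centered. Both supports then lie in $[-\alpha,\alpha]$. The densities of the mixtures relative to $\mathcal N(0,1)$ are
$$
g_b(z)=\int e^{tz-t^2/2}\,d\pi_b(t)=\sum_k\frac{H_k(z)}{k!}\int t^k\,d\pi_b(t).
$$
Jensen's inequality gives $g_0\ge e^{-\alpha^2/2}$. By (1), $\chi^2\le e^{\alpha^2/2}\sum_{k>m}4\alpha^{2k}/k!$. This sum is at most $e^{\alpha^2}$ times its first term. ∎

**Regret decomposition.** For an agent with active set $\mathcal A$, write
$$
\Delta_i(x)=\underbrace{\max_{\mathcal X}\mu_i-\max_{\mathcal A}\mu_i}_{\text{deficit}}+\underbrace{\max_{\mathcal A}\mu_i-\mu_i(x)}_{\text{exploration cost}}. \tag{4}
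$$
Dropping $x$ while $a$ stays active raises the deficit by at most $(\mu_i(x)-\mu_i(a))_+$. Each increase of the deficit is paid for at most $T$ rounds. After dissolution, an agent pays at most $2\beta\sqrt T$ in expectation.

## B Appendix: Lower bounds

### Proof of Theorem 5.2

Fix an integer $n\in[C\log N,T/2]$, and use the parameters $\theta(u)$ of Lemma A.1.

*Step 1: what a block can see.* Draw in advance the reward of every agent's $r$-th pull of every arm. Let $\mathcal D$ consist of the random seed, all rewards of $x_1$, and each agent's first $n$ rewards on every other arm.

Let $\mathcal E_i$ be the event that agent $i$ makes at least $n$ pulls outside $x_1$. Every member of its block has pulled the same sequence of arms as $i$. Hence, until $\mathcal E_i$ occurs, all observations of this block and its ancestors belong to $\mathcal D$. It follows that $\mathcal E_i$ is determined by $\mathcal D$.

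Put $\Sigma=\sum_x(x^\top w)^2>0$. Since $x_1^\top w=0$, the entries of $\mathcal D$ for an agent with parameter $\theta(u)$ are equivalent to one $\mathcal N(\vartheta,1)$ variable, where
$$
\vartheta=u\sqrt{n\Sigma},
$$
together with independent variables whose law does not depend on $u$. We describe agents by $\vartheta$.

*Step 2: two priors.* Choose
$$
(m,\alpha)=
\begin{cases}
\big(2M-3,\ \tfrac14N^{-1/(4M-4)}\big),&M<\infty,\\[2pt]
\big(\lceil\log(40N)\rceil,\ \sqrt{(m+1)/10}\,\big),&M=\infty.
\end{cases}
$$
In both cases, the bound of Lemma A.3 is at most $1/(10N)$. For the first case, use $2m+2=4M-4\ge4$. For the second, $k!\ge(k/e)^k$ bounds it by $4(e^{1.15}/10)^{m+1}\le4e^{-m-1}$.

Scale the measures of Lemma A.2 by $\alpha/2$, obtaining $\pi_0'$ and $\pi_1'$ on an interval of length at most $\alpha$. Define
$$
\Pi_b=\tfrac12\delta_{-1/4}+\tfrac12\pi_b',\qquad \vartheta^\circ=\frac{\alpha}{8m^2}.
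$$
Then $c/s_M(N)\le\vartheta^\circ\le1/8$ and $\Pi_1(\{\vartheta^\circ\})\ge1/3$. The condition $n\ge C\log N$ ensures $|u|\le u_0$ on both supports.

Every population drawn from $\Pi_0$ is unanimous. For finite $M$, it has at most $\lfloor m/2\rfloor+2=M$ distinct parameters.

*Step 3: indistinguishability.* Under $P_0^i$, let $\vartheta_i=-1/4$ and draw the other agents independently from $\Pi_0$. Under $P_1^i$, let $\vartheta_i=\vartheta^\circ$ and draw the others from $\Pi_1$.

By joint convexity, adding the common atom does not increase $\chi^2$. The laws of $\mathcal D$ therefore satisfy
$$
\mathrm{KL}(P_1^i\,\|\,P_0^i)\le\tfrac12(3/8)^2+\tfrac1{10}<0.18.
$$
Pinsker's inequality gives $P_0^i(\mathcal E_i)+P_1^i(\mathcal E_i^c)\ge0.7$. So one of these two probabilities has average at least $1/3$ over $i$.

*Step 4: regret.* In the first case, average the regret under $\Pi_0^{\otimes N}$ and count only agents with $\vartheta_i=-1/4$. This gives
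$$
U_M\ge\frac12\cdot\frac13\cdot n\cdot\frac{c_0}{4\sqrt{n\Sigma}}\ge c\sqrt n.
$$
On $\mathcal E_i^c$, agent $i$ pulls $x_1$ at least $T/2$ times. In the second case, averaging under $\Pi_1^{\otimes N}$ thus gives
$$
W\ge\frac13\cdot\frac13\cdot\frac T2\cdot\frac{c_0\vartheta^\circ}{\sqrt{n\Sigma}}\ge\frac{c_1T}{s_M(N)\sqrt n}.
$$
Take $n=\lfloor c_2T/(\Gamma s_M(N))^2\rfloor$ with $c_2=\tfrac12\min(1,c_1^2)$. This value is in the allowed range by the assumption on $T$. The second case contradicts $\Gamma$-safety, and the first proves the theorem. ∎

### Proof of Lemma 5.3

For $0<\epsilon\le u_0$, the gaps of any arm under $\theta(\epsilon)$ and $\theta(-\epsilon)$ sum to at least $c_0\epsilon$. Suppose two instances give an agent these two parameters, and the laws of the full history are within total variation $1/2$. Its two regrets then sum to at least $c_0\epsilon T/2$.

First give all agents the same sign. The divergence is at most $CNT\epsilon^2$, so $\epsilon=c/\sqrt{NT}$ proves the bound on $U_1$.

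Next draw the signs independently, and flip one agent's sign at a time. The divergence is at most $CT\epsilon^2$. Since $x_1$ is optimal at $u=0$, we also have $\nu\le C\epsilon$. Taking $\epsilon=c\min(v,T^{-1/2})$ gives the second term. The larger of the two bounds is at least half of their sum. ∎

## C Appendix: Unanimity test

### Proof of Lemma 5.5

Let $F(v)=\sum_kv^k/(2k)!$ and $f(\vartheta)=F(\lambda\vartheta)$. Then $|f|\le1$ on $(-\infty,0]$, and $f(\vartheta)\ge\lambda\vartheta_+/2-1$ everywhere.

For $k\ge1$ and $B\sim\mathrm{Beta}(1/2,k)$,
$$
F^{(k)}(v)=\frac{k!}{(2k)!}\,\mathbb E\,F(vB).
$$
To check this, write $(a)_p$ for the rising factorial. We have $\mathbb EB^p=(1/2)_p/(k+1/2)_p$ and $(2p)!=4^pp!\,(1/2)_p$. On both sides, the coefficient of $v^p$ is therefore $1/(4^{p+k}p!\,(1/2)_{p+k})$.

Since $|F(v)|\le e^{\sqrt{v_+}}$, it follows that $|F^{(k)}(v)|\le e^{\sqrt{v_+}}/k!$.

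By (1),
$$
h(\vartheta+\xi)=\sum_{k\ge0}\frac{f^{(k)}(\vartheta)}{k!}H_k(\xi).
$$
The rearrangement is valid in $L^2$ because $\sum_k\lambda^k(1+|\vartheta|)^k\sqrt{k!}/(2k)!<\infty$. Thus $h(\vartheta+\xi)$ has mean $f(\vartheta)$ and variance
$$
\sum_{k\ge1}\frac{f^{(k)}(\vartheta)^2}{k!}
\le e^{2\sqrt{\lambda\vartheta_+}}\sum_{k\ge0}\frac{\lambda^{2k}}{(k!)^3}
\le\exp\big(2\sqrt{\lambda\vartheta_+}+3\lambda^{2/3}\big).
$$
For $\vartheta\le4\sqrt L$, the exponent is at most $4L/27+L/27\le L/4$. Hence
$$
\max_i\vartheta_i\le4\sqrt L\quad\Longrightarrow\quad\operatorname{Var}\big(\operatorname{avg}h(Z_i)\big)\le N^{-1/4}. \tag{5}
$$

*Claim 1.* The maximum exceeds $2\sqrt L$ with probability at most $Ne^{-2L}=1/N$. The average has mean at most $1$, so by (5) it exceeds $2$ with probability at most $N^{-1/4}$.

*Claim 2.* Let $b=\max_i\vartheta_i$. If $b>4\sqrt L$, acceptance requires one specified noise to be below $-b/2$. Then
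$$
\omega^2\,\mathbb P(\text{accept})\le b^2e^{-b^2/8}\le16e^{-b^2/16}\le16/N\le C/\lambda^2.
$$
Now let $b\le4\sqrt L$. If $\lambda\omega<12$, there is nothing to prove. Otherwise the mean of $\operatorname{avg}h(Z_i)$ exceeds $2$ by at least $\lambda\omega/4$. By (5) and Chebyshev's inequality, $\mathbb P(\text{accept})\le16/(\lambda\omega)^2$. ∎

## D Appendix: Lockstep without structure

### Proof of Theorem 6.1

Follow a uniformly random agent $I$, chosen independently of the run. Given its current block and that block's history, $I$ is uniform in the block. Put $\sigma_j=\sqrt{2/n_j}=2^j\sigma_0$. The choice of $J$ gives $T\sigma_0/\lambda\le C\sqrt T$.

If the block of $I$ has a leader $a$ at level $j$, define
$$
\Omega_j=\sum_{x\in\mathcal A\setminus\{a\}}\operatorname{avg}\,\vartheta_i(x,a)_+.
$$
Otherwise set $\Omega_j=0$. A leader has passed all its tests. Conditioning on the start of the level and summing Lemma 5.5 over pairs of arms gives
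$$
\mathbb E\,\Omega_j^2\le C/\lambda^2. \tag{6}
$$

*Deficit.* For $j\ge1$, the second batch is fresh. An agent thus drops an arm that it prefers to the leader with probability at most $e^{-2j}\le4^{-j}$. The same bound is trivial for $j=0$.

Given the block and its first batch, the expected increase of the deficit is therefore at most
$$
4^{-j}\sigma_j\Omega_j=2^{-j}\sigma_0\Omega_j. \tag{7}
$$
By (6), deficits contribute at most $CT\sigma_0/\lambda\le C\sqrt T$ to $\bar R$.

*Exploration.* Level $J$ costs at most $4K$. For $j\ge1$, each arm kept at level $j$ is pulled at most $8n_j$ times at the next level. Comparing with the level-$j$ leader bounds the block's average exploration cost at that next level by
$$
8n_j\sigma_j\Big(K\Omega_j+\sum_{x\in\mathcal A\setminus\{a\}}\operatorname{avg}\big[\vartheta_i(a,x)\mathbf 1\{i\text{ keeps }x\}\big]\Big).
$$
If $Z$ has mean $\vartheta$ and variance at most one, then $\vartheta_+\mathbb P(Z\le t)\le t+1$ for $t\ge0$. Indeed, $\vartheta_+\mathbf 1\{Z\le t\}\le t+|Z-\vartheta|$.

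An unmarked arm is kept by everyone, and we apply this inequality to $\bar Z(a,x)$ with $t=1$. For a marked arm, we apply it to $Z_i'(a,x)$ with $t=2\sqrt j$. Summing over possible leaders and over levels, the expected exploration cost on any population is at most
$$
4K+C\sum_{j=1}^J\sqrt{n_j}\,(1+\sqrt j)\le C\sqrt{n_0}\le C\sqrt T/L^{3/2}. \tag{8}
$$
Dissolution costs at most $2\beta\sqrt T$. This proves $W\le C\sqrt T$.

*Unanimous populations.* Fix a common best arm $x^*$. Let $\mathcal B_j$ be the event that, at some level $j'\ge j$ where the block of $I$ collected a batch, $x^*$ was active and was either not cleared or marked.

For each possible leader, marking $x^*$ has probability at most $e^{-|G|/2}$. Also, $J+1\le\log T\le N^{1/8}$. By Lemma 5.5,
$$
\mathbb P(\mathcal B_j)\le(J+1)K\big(2N^{-1/4}+e^{-\sqrt N/2}\big)\le CN^{-1/8}.
$$
The event $\mathcal B_j$ is determined before the second batch of level $j$. By (6), (7) and Cauchy–Schwarz, deficit increases on these events contribute at most $C\sqrt T\,N^{-1/16}$.

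Outside $\mathcal B_j$, for $j\ge1$, the arm $x^*$ stays active and the deficit is zero. Outside $\mathcal B_0$, a final leader $a\ne x^*$ has $\bar Z(x^*,a)\le0$. Its average gap is then at most $\sigma_0$ times the absolute error of $\bar Z(x^*,a)$. Since $|G|\ge\sqrt N$, this contributes at most
$$
KT\sigma_0N^{-1/4}\le C\sqrt T\,L^{3/2}N^{-1/4}.
$$

Outside $\mathcal B_0$, dissolution happens only because a block is small. At a given level, a block is determined by when each arm was dropped, so there are at most $(J+1)^K$ blocks. The fraction of agents that ever belong to a small block is at most
$$
(J+1)^{K+1}N^{-1/2}\le N^{-1/4}.
$$
Dissolution therefore contributes at most $C\sqrt T\,N^{-1/8}$. Each of these three contributions is $O(\sqrt T/L^{3/2})$, and (8) completes the proof. ∎

## E Appendix: Lockstep with clustered agents

### Proof of Theorem 6.2

There are $O(\Lambda)$ levels. Counting blocks as in Appendix D gives $O(\Lambda^{K+1})$ pairs of a block and a level.

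*A good event.* With probability at least $1-C/T$, the following hold for every completed batch and every active pair.

1. For every agent, $|Z_i-\vartheta_i|\le z$.
2. If $|G|\ge z^2$, then $\operatorname{avg}|Z_i-\vartheta_i|\le2$.
3. The empirical law of $(\vartheta_i)_{i\in G}$ satisfies (3).

Each instance of the first two properties fails with probability at most $2e^{-8\Lambda}$, by Gaussian concentration.

For the third, suppose property 1 has held so far. Step 4 then keeps each agent's best remaining arm, and keeps only arms within $2z$ of it in standardized units. So $|\vartheta_i|\le4z$ at the next level. This also holds at the first level. By (1), the standard deviation of $\operatorname{avg}H_k(Z_i)$ is at most $C\Lambda^{k/2}/\sqrt{|G|}$.

A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|X|>t\|X\|_2)\le\exp(-c_kt^{2/k})$ for $t\ge2$ (Janson, 1997, Theorem 6.7). For large $C_M$, each constraint in (3) therefore fails with probability at most $e^{-8\Lambda}$. A union bound over $O(K^2N\Lambda)$ events proves the claim. The complement of the good event contributes $O(1)$ to the regret.

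*Safety.* On the good event, step 4 creates no deficit. By property 3, a drop in step 3 raises the block's average deficit by at most $\sqrt{2/n}\sqrt{n/T}=\sqrt{2/T}$. Each agent takes part in fewer than $K$ such drops, so deficits contribute at most $K\sqrt{2T}$.

A block's average exploration cost at level $n$ is at most $\sqrt{2n}\sum_{x\ne y}\operatorname{avg}|\vartheta_i(x,y)|$. If the block completes the level without dissolving, this is at most
$$
\sqrt{2n}\sum_{x\ne y}\Big(2+\frac{\sqrt{T/n}}{\Lambda}+\operatorname{avg}|Z_i(x,y)-\vartheta_i(x,y)|\Big).
$$
The last term has expectation at most one. Summing over levels $n\le T$ gives $C\sqrt T$.

An agent's exploration cost at one level is at most four times its cost at the previous level, and the first level costs at most $2K$. This covers its last level, whether interrupted or followed by dissolution. Adding $2\beta\sqrt T$ proves $W\le C\sqrt T$.

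*Unanimous populations.* Suppose there are at most $M'\le M$ distinct parameters and a common best arm $x^*$. On the good event, neither step 3 nor step 4 drops $x^*$. Hence there is no deficit.

Let $x\ne x^*$ survive step 3 in block $G$ at level $n$. List the values of $\vartheta_i(x,x^*)$ as $-r_1,\dots,-r_{M'}$, with repetitions if needed. Put
$$
r=\max_lr_l\le4z,\qquad \bar r=\operatorname{avg}\vartheta_i(x^*,x)\le r.
$$
Since $x$ survives, either $\bar r\le2\eta$ or $\hat\omega(x,x^*)>\sqrt{n/T}$.

The nonnegative polynomial $Q(t)=\prod_l(t+r_l)^2$ has integral zero under the empirical law. Its coefficients are nonnegative and sum to at most $(1+4z)^{2M}$. Every measure satisfying (3) therefore has
$$
\int Q\,d\pi\le\eta':=2\eta(1+4z)^{2M}.
$$
If $M'=1$, then $Q(t)\ge rt_+$, so $r\hat\omega\le\eta'$. If $M'\ge2$, then $Q(t)\ge r^2t_+^{2M'-2}$. Jensen's inequality and $r\le4z$ then give $r\hat\omega\le4z\,(\eta')^{1/(2M'-2)}$.

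Under either survival condition, it follows that
$$
\sqrt n\,\bar r\le\frac{C\Lambda^C\sqrt T}{s_{M'}(|G|)}.
$$
Pulling $x$ at the next level costs the members of $G$ at most $4\sqrt{2n}\,\bar r$ on average. Since $g/s_{M'}(g)$ increases with $g$, this contributes at most $C\Lambda^C\sqrt T/s_{M'}(N)$ to the network regret. Summing over arms, blocks and levels only changes the constants. The first-level cost $2K$ is absorbed because $N\le T$.

It remains to bound the cost of dissolution. If a block with $|G|\ge z^2$ dissolves, property 2 gives $\operatorname{avg}|\vartheta_i(x,y)|>\sqrt{T/n}/\Lambda$ for some pair. The block has then just paid at least $\sqrt T/\Lambda$ per agent in exploration. Its subsequent expected regret is at most $2\beta\Lambda$ times that amount.

Smaller blocks contain $O(z^2\Lambda^{K+1})$ agents in total, and contribute at most $C\Lambda^C\sqrt T/N$. Both terms satisfy the claimed bound. ∎

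## F Appendix: Regret with scouts

### Proof of Theorem 6.3

All constants here are universal. We analyze the untruncated schedule, with $T$ rounds of SOLO after an alarm. This can only increase the regret.

Fix an epoch $e$, condition on reaching it, and write $\tau=\tau_e$. Let
$$
D_i=\sum_xq(x)\Delta_i(x),\qquad D=\frac1N\sum_iD_i\ge\nu.
$$
The averaged rewards form a linear bandit with parameter $\frac1N\sum_i\theta_i$ and noise variance $1/N$. An arm's average gap equals $\nu$ plus its gap in this bandit. By (2),
$$
\mathbb E[n_eD]\le\rho_e:=n_e\nu+\beta\sqrt{n_e/N}+\beta^2. \tag{9}
$$
In the next three steps we also condition on $q$.

*Step 1: reliability of a flag.* The difference measured in a trial equals $D_i$, minus SOLO's average gap, plus a centered error of variance at most $3/\ell_k$. SOLO's average gap is nonnegative and has mean at most $2\beta/\sqrt{\ell_k}$.

If $D_i\le\epsilon_k$, a trial is positive with probability at most $12/(\ell_k\epsilon_k^2)<1/4$. If $D_i\ge2\epsilon_k$, a negative trial requires the average gap or the absolute error to be at least $\epsilon_k/4$. This has probability at most
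$$
\frac{8\beta}{\epsilon_k\sqrt{\ell_k}}+\frac{48}{\ell_k\epsilon_k^2}<\frac14.
$$
In either case, Hoeffding's inequality bounds the probability of a wrong flag decision by $\delta_k:=8^{-k-e-1}$.

*Step 2: false alarms.* The statistic $\hat D$ is a sum of independent nonnegative terms indexed by $(i,k)$.

The terms with $D_i>\epsilon_k$ have total mean at most $2D$, by summing a geometric series. The remaining terms have total mean at most $\sum_k\epsilon_k\delta_k\le\tau/6$, and total variance at most
$$
\sum_k\frac{\epsilon_k^2\delta_k}{Np_k}\le\frac{8^{-e}\tau^2}{4\sqrt N}.
$$
An alarm requires one of these two sums to exceed $\tau$. Markov's and Chebyshev's inequalities give
$$
\mathbb P(\text{alarm}\mid q)\le\frac{2D}{\tau}+\frac{8^{-e}}{\sqrt N}. \tag{10}
$$

*Step 3: detection.* Let $S\le\hat D$ be the sum of the terms with $D_i\ge2\epsilon_k$. For every agent, $\sum_{k:\,2\epsilon_k\le D_i}\epsilon_k\ge D_i/2-\tau$. Hence $\mathbb ES\ge\frac78(D/2-\tau)$.

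Terms with $p_k<1$ are bounded by $\tau$, so their total variance is at most $\tau\,\mathbb ES$. Terms with $p_k=1$ have total variance at most $\sum_k\epsilon_k^2\delta_k/N\le\tau^2$.

If $D\ge50\tau$, then $\mathbb ES\ge21\tau$, and
$$
\mathbb P(\text{no alarm}\mid q)\le\frac{\tau\,\mathbb ES+\tau^2}{(\mathbb ES-2\tau)^2}\le\frac14. \tag{11}
$$

*Step 4: cost of an epoch.* Since $n_e\le2^{1-e}T$, the number of scouting rounds is at most
$$
C(e+1)\beta^2/\tau^2=C(e+1)^5n_e^2/T\le Cn_e.
$$
By (9), the pooled rounds and all draws from $q$ cost at most $C\rho_e$. The scouts' runs of SOLO add at most
$$
C\sum_kp_k(k+e+1)\frac{\beta^2}{\epsilon_k}\le\frac{C(e+1)\beta^2}{\tau\sqrt N}=\frac{C\beta(e+1)^3n_e}{\sqrt{NT}}.
$$
These last terms sum to $O(\beta\sqrt{T/N})$ over the epochs. With $b_e=n_e\nu\,\mathbb P(\text{epoch }e\text{ is reached})$, we obtain
$$
\bar R\le C\Big(\sum_eb_e+\beta\sqrt{T/N}+\beta^2\log T\Big)+2\beta\sqrt T\,\mathbb P(\text{some alarm}). \tag{12}
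$$

*Step 5: two bounds on (12).* First, $\sum_eb_e\le4\nu T$. By (9) and (10),
$$
\beta\sqrt T\,\mathbb P(\text{some alarm})
\le2\sum_e(e+1)^2\rho_e+2\beta\sqrt{T/N}
\le C\big(\nu T+\beta\sqrt{T/N}+\beta^2\log^3T\big).
$$
This proves the theorem with $\nu T$ in place of the minimum.

Second, let $e\ge1$. If $\nu\ge50\tau_e$, then (11) gives $b_{e-1}\le b_e/2$. Otherwise $b_{e-1}\le2n_e\nu\le100\beta\sqrt T/(e+1)^2$. In both cases,
$$
b_{e-1}\le\frac{b_e}{2}+\frac{100\beta\sqrt T}{(e+1)^2}.
$$
Since $b_E\le2$, summing gives $\sum_eb_e\le C\beta\sqrt T$. Bounding the alarm probability by one in (12) proves the theorem with $\beta\sqrt T$ in place of the minimum. ∎
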